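# Maximum Multi-Commodity Service DAG Flow in Less Time Than One Dynamic Program

Claude

*Autonomous unpublished manuscript*

***Abstract*—The maximum multi-commodity service DAG flow (MMCF-DAG) problem asks for the largest throughput at which a computing network can execute services with acyclic dependencies. Consider a network with $n$ nodes and $m$ nodes and links in total, and services of fixed treewidth $w$. Li and Zhang obtain a $(1-\epsilon)$-approximation in time $mn^{2w+3}$, omitting logarithms and factors polynomial in $1/\epsilon$ and the size of the services. With the same convention, we give a deterministic algorithm with time $n^{w+1}+n^3$. We then give a randomized algorithm that needs only logarithmically many passes of dynamic programming. Using recent algebraic algorithms, it takes time $n^{w+1-\delta_w}$, with $\delta_w>0$, for every $w\ge3$. This is less than the standard dynamic program needs to find one cheapest mapping. The time is $n^{9/4+o(1)}+mn$ for treewidth two and $n^{w+1/4+o(1)}$ for pathwidth $w\ge3$. An exponent below $w$, for any $w\ge2$, would refute the primal pathwidth SETH.**

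## I. Introduction

AI inference and other distributed applications consume bandwidth and processing capacity together. Their subtasks fork and join, so a service is naturally described by a directed acyclic graph (DAG). An operator who wants to know how much traffic a network can serve must therefore optimize placement and routing at once.

Li and Zhang [1] formalized this question as MMCF-DAG, a fractional packing of mappings of service DAGs into the network. Their main result is a $(1-\epsilon)$-approximation by multiplicative weight updates (MWU). For $K$ commodities, each with at most $k$ functions and treewidth at most $w$, it runs in time
$$O\big(\epsilon^{-2}Kk^3\,m\,n^{2w+3}\log m\big).$$
They also give a column generation method, without a polynomial bound on its number of rounds. Both methods solve a minimum-cost mapping problem from scratch for each mapping they add. We show that this repetition can be avoided.

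### A. Related Work

*1) Maximum flow for computing networks:* Shah *et al.* [3] pack embeddings of computation trees. For general DAGs on undirected networks, Vyavahare *et al.* [4] prove MAX SNP-hardness and give approximation algorithms. For fixed treewidth, Yang [5] solves a closely related packing problem exactly, using a linear program (LP) with up to $n^{w+1}$ variables per bag. The algorithms of [1] and the later control policy of [6] use the mapping algorithm of Rost *et al.* [2]. Substituting textbook variable elimination [7] lowers the cost of one call to $\tilde O(Kkn^{w+1}+mn)$, but MWU still makes $\tilde O(m/\epsilon^2)$ calls.

*2) Faster packing algorithms:* Mądry [9] accelerated the Garg–Könemann method [8] for ordinary multi-commodity flow with dynamic shortest paths. We use his random hubs, and his observation that it suffices to compete with the paths of one optimal solution. Lazy propagation of distance estimates appears in [10]. Sampling and reweighting for LPs originate with Clarkson [11]. Approximate versions with few rounds are due to Assadi [12] and to Objois and Vladu [13]. Those methods attach a weight to each explicitly given constraint. We have up to $Kn^k$ placements, and use weights in product form, as in online learning over paths [14].

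*3) Algebraic dynamic programming:* Bringmann and Slusallek [15] detect one subgraph of bounded treewidth with $w$-wise matrix products, and one of bounded pathwidth with rectangular products. Polynomial speedups for $w\ge3$ became available with the recent refutation of the hyperclique hypothesis [16]–[18]. These works do not address capacities or packing.

### B. Contribution

A faster mapping algorithm alone leaves the factor $m$ from the outer loop. We remove this factor in two ways.

- **Lazy-MWU** is deterministic. It maintains one dynamic program throughout the computation (Theorem 2). For $w\ge2$, it improves the bound of [1] by a factor of $mn^{w+2}$, up to logarithms.
- **Sample-MWU** is randomized and is our main result (Theorem 3). It needs $O((k\log n+\log K)/\epsilon)$ passes of dynamic programming. Each pass reduces to Boolean matrix or tensor products, which brings the exponent below $w+1$ for $w\ge3$.
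- For unrestricted width, approximating MMCF-DAG within any factor is NP-hard and W[1]-hard. For pathwidth $w\ge2$, an exponent below $w$ would give a faster algorithm for 3-SAT parameterized by pathwidth (Theorem 1).

**TABLE I.** Time for a $(1-\epsilon)$-approximation, with $w,K,k,\epsilon$ fixed and logarithms omitted.

| Algorithm | Service DAGs | Time |
|---|---|---|
| UVMP-MWU [1] | treewidth $w$ | $mn^{2w+3}$ |
| MWU with elimination [7], [8] | treewidth $w\ge2$ | $mn^{w+1}$ |
| Lazy-MWU (deterministic) | treewidth $w\ge2$ | $n^{w+1}$ |
| Sample-MWU (randomized) | treewidth $1$ | $mn$ |
| | treewidth $2$ | $n^{9/4+o(1)}+mn$ |
| | treewidth $w\ge3$ | $n^{w+1-\delta_w}$ |
| | pathwidth $w\ge3$ | $n^{w+1/4+o(1)}$ |

Section II gives the model, and Section III gives the LP and the hardness result. Section IV develops the two algorithms. Section V concludes.

## II. System Model

We use the model of [1].

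### A. Service DAG Model

A service is a DAG of functions, augmented with service sources and sinks. Each source or sink is joined to its own input or output function by one edge. A unit of service flow needs $r^i\ge0$ units of computation for function $i$ and sends $\xi^{ij}>0$ units of data along edge $(i,j)$.

Treewidth and pathwidth refer to the undirected graph on the functions. Except in Theorem 1(i), a decomposition of width at most a fixed $w\ge1$ is given. A DAG with $k$ functions then has $O(k)$ edges.

### B. Computing Network Model

The network is a directed graph $G=(V,E)$ with $n=|V|\ge2$ and $m=|V|+|E|\le n^2$. Node $u$ has computation capacity $\mu_u\ge0$. Link $e$ has capacity $\mu_e>0$, and $U$ is a number such that all link capacities lie in $[1/U,U]$. A *resource* is a link or a node of positive capacity.

### C. Traffic Model

There are $K$ commodities. Each is a service DAG with at most $k$ functions, whose sources and sinks are anchored at given nodes.

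A *placement* $\pi$ chooses a commodity and a node $\pi(i)$ for each of its functions, leaving sources and sinks at their anchors. A *mapping* $M$ is a placement $\pi_M$ together with a path from $\pi_M(i)$ to $\pi_M(j)$ for each edge $(i,j)$. The path is empty if its ends coincide. A mapping may not put a function with $r^i>0$ on a node of capacity zero.

The load $A_\rho(M)$ on a resource $\rho$ is the sum of $r^i$ over functions placed at $\rho$, or of $\xi^{ij}$ over edges routed through $\rho$. We assume that every mapping loads some resource, since otherwise the throughput is unbounded.

**Definition 1** (MMCF-DAG)**.** *Assign nonnegative rates to mappings so that no capacity is exceeded and the total rate is maximum.*

Both of our algorithms output an explicit list of mappings and rates. Running times count operations on real numbers, including exponentials, logarithms and random draws. We round only to integers of logarithmic length. The notation $\tilde O$ hides powers of $\log(nKkU/\epsilon)$, and $0<\epsilon<1$ throughout.

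## III. LP Formulation and Hardness of MMCF-DAG

### A. Formulation of MMCF-DAG

The problem is the LP
$$\mathrm{OPT}=\max\Big\{\sum_M\theta_M:\ \sum_M A_\rho(M)\theta_M\le\mu_\rho\ \ \forall\rho,\quad \theta\ge0\Big\}.$$
Fix an optimal basic solution $\theta^*$. It uses at most $m$ mappings. For positive resource prices $y$, let $\mathrm{cost}_y(M)=\sum_\rho A_\rho(M)y_\rho$. Feasibility of $\theta^*$ gives
$$\sum_M\theta^*_M\,\mathrm{cost}_y(M)\le\mu^\top y.\tag{1}$$

Let $d_y$ be the shortest-path distance under the link prices. The cheapest mapping with placement $\pi$ costs
$$\sum_i r^iy_{\pi(i)}+\sum_{(i,j)}\xi^{ij}d_y(\pi(i),\pi(j)).\tag{2}$$
Here $y_u=\infty$ if $\mu_u=0$, and $0\cdot\infty=0$. We call the $O(k)$ summands of (2) *terms*. Each term depends on the locations of at most two functions.

### B. Variable Elimination

We recall the standard dynamic program [7]. Eliminate the functions of a commodity one at a time, each time making the remaining neighbors of the eliminated function pairwise adjacent. The decomposition gives an order in which the set $N_i$ of remaining neighbors of each function $i$ has size at most $w$.

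The *parent* of $i$ is the first function of $N_i$ to be eliminated. If $N_i$ is empty, $i$ is a *root*. Every child $j$ of $i$ satisfies $i\in N_j\subseteq N_i\cup\{i\}$.

Suppose that each term has a nonnegative *factor*, depending on the same locations as the term. The weight of a placement is the product of its factors. Assign each factor to the first eliminated function that it involves, and let $\psi_i$ be the product of the factors assigned to $i$. Writing $x_i$ for the location of $i$, define
$$F_i(x_{N_i})=\sum_{x_i\in V}\psi_i(x_i,x_{N_i})\prod_{j\text{ child of }i}F_j(x_{N_j}).\tag{3}$$
By distributivity, the product of the root values is the total weight of the commodity's placements. Direct evaluation takes $O(kn^{w+1})$ operations. Replacing sums by minima, products by sums, and factors by terms gives the minimum of (2).

### C. Hardness

Li and Zhang prove that finding a cheapest mapping is NP-hard. The next theorem concerns the flow itself and applies to every approximation ratio. Its proof is in Appendix A.

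**Theorem 1.** *Consider distinguishing $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge1$ on directed networks, with one commodity, all $r^i=\xi^{ij}=1$, and capacities in $\{0,1\}$.*

*(i) For unrestricted width, this is NP-hard, and W[1]-hard with parameter $k$.*

*(ii) Fix $w\ge2$ and $0<\delta<1$. Suppose it can be done in time $m^{w-\delta}k^{O(1)}$ for pathwidth at most $w$. Then 3-SAT, given a width-$p$ path decomposition of the primal graph, can be solved in time $2^{(1-\delta/w)p}$ times a polynomial.*

The primal pathwidth SETH of Lampis [21] asserts that no such 3-SAT algorithm exists. It is a weaker assumption than the Strong Exponential Time Hypothesis (SETH), which has recently been reported false (see [16]). Part (ii) is an unconditional reduction, but it gives a lower bound only under this weaker assumption.

## IV. Approximation Algorithms for MMCF-DAG

Both algorithms run the loop of Garg and Könemann [8], with different rules for selecting mappings. For $0<\eta\le1/4$, put $\Gamma=m^{1/\eta}$ and $\Lambda=1+\log_{1+\eta}\Gamma$.

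**Algorithm 1** MWU loop

1. Set $\theta=0$ and $y_\rho=1/\mu_\rho$ for every resource.
2. While $\mu_\rho y_\rho<\Gamma$ for every resource:
   - Select a mapping $M$ and let $\alpha=\min\{\mu_\rho/A_\rho(M):A_\rho(M)>0\}$.
   - Add $\alpha$ to $\theta_M$ and multiply each $y_\rho$ by $1+\eta\alpha A_\rho(M)/\mu_\rho$.
3. Return $\theta/\Lambda$.

We need the usual analysis in a form that allows arbitrary selections.

**Lemma 1.** *Algorithm 1 stops within $I=m\Lambda=O(\eta^{-2}m\log m)$ iterations, and each price grows by a factor less than $2\Gamma$. The output is feasible and has value at least $(1-2\eta)B$, where $B$ is the minimum of $\mu^\top y/\mathrm{cost}_y(M)$ over all selections.*

*Proof:* Every $\mu_\rho y_\rho$ stays below $(1+\eta)\Gamma=(1+\eta)^\Lambda$, and each iteration multiplies one of them by $1+\eta$. This proves the first sentence. Since $(1+\eta)^x\le1+\eta x$ on $[0,1]$, the total load on $\rho$ is at most $\Lambda\mu_\rho$. Hence the output is feasible.

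An iteration increases $\mu^\top y$ by $\eta\alpha\,\mathrm{cost}_y(M)$, and thus by a factor at most $e^{\eta\alpha/B}$. If $f$ is the sum of all $\alpha$, then $\Gamma\le me^{\eta f/B}$, so $f\ge B(1-\eta)\ln\Gamma/\eta$. As $\ln\Gamma\ge2$,
$$\frac f\Lambda\ge B(1-\eta)\frac{\ln(1+\eta)}\eta\cdot\frac{\ln\Gamma}{\ln\Gamma+\eta}\ge B(1-\eta)(1-\eta/2)^2\ge(1-2\eta)B.\qquad∎$$

### A. The Lazy-MWU Algorithm

Prices only rise, and by a bounded factor. Each entry of the dynamic program therefore changes appreciably only a few times.

**The circuit.** Let $d_0(u,u)=0$, let $d_0(u,v)=y_{uv}$ for links, and let $d_0(u,v)=\infty$ otherwise. The recurrence
$$d_\ell(u,v)=\min_x\big(d_{\ell-1}(u,x)+d_{\ell-1}(x,v)\big)$$
gives $d_y$ at level $\lceil\log_2n\rceil$. Feed these distances into the minimization form of (3), and take the minimum over commodities.

The result is a circuit of minimum gates and sum gates with positive coefficients, and it computes $\min_M\mathrm{cost}_y(M)$. It has $S=O(Kkn^{w+1}+n^3\log n)$ wires and $D=O(k+\log n)$ layers, counting the inputs. Whether a gate is infinite does not depend on $y$, so we delete the infinite gates. If the output is infinite, we return the zero flow.

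**Lazy evaluation.** Let $\gamma=\eta/(2D)$. Each gate $g$ stores a value $\tilde v_g$, initially exact. Let $a_g$ be the result of applying its operation to the stored values of its predecessors. For an input gate, $a_g$ is the current input. Whenever $a_g>(1+\gamma)\tilde v_g$, set $\tilde v_g=a_g$ and notify the successors of $g$. A balanced tree over the predecessors maintains $a_g$ in $O(\log S)$ time per notification.

**Mapping selection.** When no update is pending, unfold the circuit from its output. At a sum gate, follow every predecessor. At a minimum gate, follow a predecessor of least stored value. This yields a placement and a walk for each DAG edge. Remove cycles from the walks and select the resulting mapping.

**Theorem 2.** *For service DAGs of treewidth at most $w$, Lazy-MWU with $\eta=\epsilon/4$ deterministically finds a feasible flow of value at least $(1-\epsilon)\mathrm{OPT}$ in time*
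$$\tilde O\big(\epsilon^{-2}k^2(Kn^{w+1}+n^3)\big).$$

*Proof:* By monotonicity of the gates, stored values never decrease and never exceed the true values. At each selection, every gate has $a_g\le(1+\gamma)\tilde v_g$. By induction, unfolding a gate in layer $h$ gives an expression of current value at most $(1+\gamma)^h\tilde v_g$.

The selected mapping therefore costs at most $(1+\gamma)^D\le1+\eta$ times the minimum. By (1), $B\ge\mathrm{OPT}/(1+\eta)$. Lemma 1 gives value at least $(1-3\eta)\mathrm{OPT}$.

*Complexity analysis.* The true value of a gate is monotone and homogeneous of degree one in $y$. It thus grows by a factor at most $2\Gamma$, and a gate that starts at zero stays at zero. Each stored value changes at most $\log_{1+\gamma}(2\Gamma)=O(D\eta^{-2}\log m)$ times, so all notifications cost $\tilde O(SD/\eta^2)$. Unfolding and updating prices cost $\tilde O(kn)$ per iteration, or $\tilde O(kmn/\eta^2)$ in total. Since $m\le n^2$, the bound follows. ∎

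### B. The Sample-MWU Algorithm

Lazy-MWU updates individual table entries, so it does not benefit from fast matrix products. Sample-MWU instead builds its tables in a few batches.

In each round it fixes a distribution on placements and runs all of Algorithm 1, selecting mappings from samples. If the flow is small, the run supplies prices under which almost every placement in the distribution is expensive. The placements of $\theta^*$ are cheaper on average, so reweighting moves the distribution toward them. We need two subroutines, for routing and for sampling.

**Routing.** The following lemma adapts Mądry's construction [9]. We define its estimate as an explicit function of $y$, because the reweighting step needs the same estimate for all pairs.

**Lemma 2.** *One can randomly choose a function $q_y(u,v)\in[0,\infty]$, defined for all prices that can occur in Algorithm 1, with the following properties.*

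*(a) $q_y(u,u)=0$, and whether $q_y(u,v)$ is finite does not depend on $y$.*

*(b) With probability at least $8/9$, every $u$–$v$ path $P$ used by $\theta^*$ satisfies $q_y(u,v)\le(1+\eta)y(P)$ for all $y$ simultaneously. Here $y(P)$ is the total price of $P$.*

*(c) During a run of Algorithm 1, a query takes $\tilde O(n)$ time. It returns $q_y(u,v)$ and, if this is finite, a $u$–$v$ path of price at most $q_y(u,v)$. Maintenance costs $\tilde O(mn/\eta^2)$ in total, plus $\tilde O(1/\eta)$ per price change.*

*(d) For a given $y$, all values $q_y(u,v)$ can be computed in $\tilde O(mn/\eta)$ time.*

*Proof:* For $0\le\ell\le\lceil\log_2n\rceil$, form a hub set $H_\ell$ from $\lceil Cn2^{-\ell}\ln(mk)\rceil$ uniform draws of nodes, where $C$ is a large constant. Put $D_\ell=\lceil2^\ell(1+2/\eta)\rceil$.

Link prices lie in $[1/U,2\Gamma U]$. Let $b$ range over the $\tilde O(1/\eta)$ powers of two in $[\eta/(4U),4\Gamma U]$. The *$b$-length* of link $e$ is $\lceil y_e/b\rceil$. A walk is *$(\ell,b)$-admissible* if it meets $H_\ell$ and has $b$-length at most $D_\ell$. For $u\ne v$, let $q_y(u,v)$ be the minimum of $b$ times the $b$-length, over all $\ell$, $b$ and admissible $u$–$v$ walks. Set $q_y(u,u)=0$.

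(a) All $b$-lengths of links are at least one, and for the largest $b$ they equal one. So for $u\ne v$, the estimate is finite exactly when, for some $\ell$, a $u$–$v$ walk with at most $D_\ell$ links meets $H_\ell$.

(b) Let $P$ have $h\ge1$ links and put $\ell=\lceil\log_2h\rceil$. It misses $H_\ell$ with probability at most $(mk)^{-C/2}$. Since $\theta^*$ uses $O(mk)$ paths, they all meet their hub sets with probability at least $8/9$.

Given $y$, choose the power of two $b$ with $\eta y(P)/2^{\ell+1}<b\le\eta y(P)/2^\ell$. It lies in the allowed range. The $b$-length of $P$ is at most $y(P)/b+2^\ell\le D_\ell$. Hence $q_y(u,v)\le y(P)+2^\ell b\le(1+\eta)y(P)$.

(c) We use Even–Shiloach trees in King's weighted form [22]. For positive integer lengths subject to increases and deletions, such a tree maintains shortest paths from or to one node, up to distance $D'$. Its total time is $O(mD')$ plus $O(1)$ per update.

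For every $(\ell,b)$, keep both trees up to distance $D_\ell$ at each hub of $H_\ell$. The $b$-length of a link changes at most $D_\ell$ times before the link can be deleted. The cost is thus $O(|H_\ell|mD_\ell)=\tilde O(mn/\eta)$ per pair $(\ell,b)$. Checking a changed price against all pairs costs $\tilde O(1/\eta)$.

For given $(\ell,b)$, a scan of $H_\ell$ finds the shortest admissible walk, if one exists. Doubling $b$ does not increase $\lceil y_e/b\rceil$ and does not decrease $b\lceil y_e/b\rceil$. For each $\ell$, the best $b$ is therefore the smallest one that admits a walk, and binary search finds it. A query takes $\tilde O(\sum_\ell|H_\ell|)=\tilde O(n)$ time. The best walk has fewer than $2n$ links and price at most $q_y(u,v)$, and we remove its cycles.

(d) For each $(\ell,b)$, take two copies of $G$ and join the first to the second by zero-length links at $H_\ell$. Run Dijkstra's algorithm from every node of the first copy, and discard distances above $D_\ell$. ∎

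**Sampling.** Let $w\ge2$, and let $X_1,\dots,X_w$ be arrays, each with $w$ indices ranging over $V$. Their *$w$-wise product* is
$$Y[x_1,\dots,x_w]=\sum_{z\in V}\prod_{l=1}^wX_l[x_{-l},z],$$
where $x_{-l}$ omits $x_l$. The Boolean version uses OR and AND. Let $\beta_w\ge w$ be the exponent of the Boolean version, allowing randomized algorithms.

For $w=2$ this is matrix multiplication, so $\beta_2\le\omega$, the matrix multiplication exponent. It is known that $\omega\le9/4$ [19], [20]. For larger $w$ we use Fischer's theorem [16, Theorem 1.1]:

> For every $h\ge2$ there is $\epsilon_h>0$ such that, for every fixed $t>h$, a $t$-clique in an $h$-uniform hypergraph on $\nu$ vertices can be detected in time $O(\nu^{(1-\epsilon_h)t})$.

Part (a) of the next lemma follows by a known blocking argument [24], [15]. Part (b) uses Cohen's estimator [23].

**Lemma 3.** *Fix $w\ge2$.*

*(a) $\beta_w<w+1$.*

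*(b) Suppose all entries of the $X_l$ lie in $\{0\}\cup[e^{-R},e^R]$, and let $0<\gamma,\zeta\le1$. With probability $1-\zeta$, every entry of $Y$ can be computed within a factor $e^{\pm\gamma}$ in time $n^{\beta_w+o(1)}\mathrm{poly}(R,1/\gamma,\log(1/\zeta))$.*

*Proof:* (a) By Fischer's theorem, $(w+1)$-cliques in $w$-uniform hypergraphs can be detected in time $O(\nu^{w+1-\delta})$ for some $0<\delta\le1$. Split each of the $w+1$ index ranges into blocks of size at most $\nu=\lceil n^{1/(w+2)}\rceil$.

For each tuple of blocks, form a $(w+1)$-partite hypergraph. Its edges are the 1-entries of the inputs and the output positions not yet marked 1. It has a $(w+1)$-clique exactly when some unmarked position has a witness $z$ in this tuple. In that case, search the tuple exhaustively and mark all such positions. There are at most $n^w$ exhaustive searches, so the total time is
$$\tilde O\big(n^{w+1}\nu^{-\delta}+n^w\nu^{w+1}\big)=\tilde O\big(n^{w+1-\delta/(w+2)}\big).$$

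(b) Draw independent rate-one exponential variables $E_z$. For each $x$, the quantity
$$\min_z\ E_z\Big/\prod_lX_l[x_{-l},z]\tag{4}$$
is exponential with rate $Y[x]$, and is infinite if $Y[x]=0$. Take $J=O(\gamma^{-2}\log(n/\zeta))$ independent copies. By Chernoff and union bounds, with probability $1-\zeta/3$ their mean is within $e^{\pm\gamma/2}$ of $1/Y[x]$ for all $x$ with $Y[x]>0$. With probability $1-\zeta/3$, all draws lie in $[a,1/a]$, where $a=\zeta/(6nJ)$.

Round the draws and the positive entries down to powers of $e^{\gamma/(2w+2)}$. This changes (4) by a factor within $e^{\pm\gamma/2}$ and leaves $O((R+\log(1/a))/\gamma)$ possible values. For each $(w+1)$-tuple of values, one Boolean product determines which $x$ have a $z$ realizing that tuple. The condition on $E_z$ is included in the first array. These products determine the rounded minimum (4) for every $x$. Repetition makes them all correct with probability $1-\zeta/3$. ∎

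**Lemma 4.** *Suppose all factors lie in $\{0\}\cup[e^{-T},1]$, where $T\ge1$, and some placement has positive weight. Let $P$ be the distribution on placements, over all commodities, that is proportional to weight. With probability $1-\zeta$, one can build a sampler that takes $\tilde O(kn)$ time per draw. Its distribution $\tilde P$ has the same support as $P$ and satisfies $\tilde P\ge e^{-2}P$. The construction can be done in each of the following times:*

*(a) $O(Kkn^{w+1})$;*

*(b) $Kn^{\beta_w+o(1)}\mathrm{poly}(k,T,\log(K/\zeta))$, if $w\ge2$;*

*(c) $Kn^{w-2+\omega+o(1)}\mathrm{poly}(k,T,\log(K/\zeta))$, if $w\ge2$ and the decompositions are paths.*

*Proof:* Compute tables $\tilde F_i$ in elimination order. Let $S_i$ be the right side of (3), evaluated with the children's tables $\tilde F_j$. We require only that $\tilde F_i$ is within $e^{\pm1/k}$ of $S_i$ in every entry.

To draw a placement, choose a commodity with probability proportional to the product of its root values. Let $\tilde Z$ be the sum of these products. Then, in reverse elimination order, choose $x_i$ with probability proportional to its summand in $S_i$. This takes $\tilde O(kn)$ time and produces only placements of positive weight.

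For a placement of weight $W(\pi)>0$, the probabilities multiply to
$$\tilde P(\pi)=\frac{W(\pi)}{\tilde Z}\prod_i\frac{\tilde F_i(x_{N_i})}{S_i(x_{N_i})}.$$
The last product lies in $[e^{-1},e]$. Summing over $\pi$ gives $\tilde Z\le e\sum_\pi W(\pi)$, and hence $\tilde P\ge e^{-2}P$. It remains to build the tables.

(a) Evaluate (3) directly.

(b) Tables with $|N_i|<w$ are evaluated directly, in total time $O(Kkn^w)$. Suppose $|N_i|=w$. A child table depends on $x_i$ and at most $w-1$ other locations. The same holds for each factor of $\psi_i$, because $w\ge2$. Each of them therefore omits some index of $N_i$. Grouping them by an omitted index writes $S_i$ as a $w$-wise product.

The positive entries of the resulting arrays lie between $e^{-O(kT)}$ and $en^k$, since different children account for disjoint sets of terms and functions. Apply Lemma 3(b) with $\gamma=1/k$ and failure probability $\zeta/(Kk)$.

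(c) As in [15], a path decomposition allows ordinary matrix products. Let the decomposition introduce or forget one function at a time, and eliminate functions in the order in which they are forgotten. By induction, $N_i\cup\{i\}$ lies in the last bag containing $i$.

Suppose $|N_i|=w$, and let $a$ be the member of this bag introduced last. From that moment until $i$ is forgotten, the bag is full and cannot change. Every child $j$ of $i$ was therefore forgotten before $a$ was introduced, so $a\notin N_j$. If $a=i$, then $i$ has no children, and we replace $a$ by any member of $N_i$.

In both cases, $x_a$ occurs only in a factor depending on $(x_i,x_a)$. After fixing $w-2$ of the other indices in $N_i$, the table $S_i$ is a product of two $n\times n$ matrices. Apply the 2-wise case of Lemma 3(b) to these $n^{w-2}$ products, with $\gamma=1/k$ and failure probability $\zeta/(Kkn^{w-2})$. ∎

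**The algorithm.** Choose $q$ once, by Lemma 2. Let $Q_y(\pi)$ be (2) with $d_y$ replaced by $q_y$, and let $\Pi$ be the set of placements for which it is finite. By Lemma 2(a), $\Pi$ does not depend on $y$. If $\Pi$ is empty, which the first tables reveal, we return the zero flow. Put
$$\eta=\epsilon/6,\qquad T=\lceil\eta^{-1}\ln(Kn^k)\rceil,\qquad L=\lceil e^2\eta^{-1}\ln(9TI)\rceil.$$

**Algorithm 2** Sample-MWU

For $t=1,\dots,T$, perform the following steps.

1. **Sampler.** Give each $\pi\in\Pi$ the weight $W_t(\pi)=\exp(-\sum_{\tau<t}g_\tau(\pi))$, and give other placements weight zero. Build a sampler for the corresponding distribution $P_t$ by Lemma 4, with $\zeta=1/(9T)$.
2. **Packing.** Run Algorithm 1 from its initial state. In each iteration, draw $L$ fresh placements and take one of least $Q_y$. Call this least value $c$. Route the placement by Lemma 2(c) and select the resulting mapping.
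3. **Reweighting.** Let $(y_t,c_t)$ be the pair $(y,c)$ from this run that minimizes $\mu^\top y/c$. Define
$$g_t(\pi)=\sum_{\text{terms }\sigma\text{ of }Q_{y_t}(\pi)}\min\{1,\sigma/c_t\}.$$

Return the best of the $T$ flows.

The selected mapping satisfies $0<\mathrm{cost}_y(M)\le c$, so $g_t$ is well defined. The weights are stored as one factor per term. A factor is zero if its term is infinite, and otherwise lies in $[e^{-T},1]$. Thus Lemma 4 applies. For $\pi\in\Pi$, we also have
$$\min\{1,Q_{y_t}(\pi)/c_t\}\le g_t(\pi)\le Q_{y_t}(\pi)/c_t.\tag{5}$$

**Theorem 3.** *For service DAGs of treewidth at most $w$, Sample-MWU uses $O((k\log n+\log K)/\epsilon)$ rounds. With probability at least $2/3$, it finds a feasible flow of value at least $(1-\epsilon)\mathrm{OPT}$. It can be implemented in each of the following times, where $\Phi$ denotes a polynomial in $k$, $1/\epsilon$ and $\log(nKU)$ whose degree depends only on $w$:*

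*(a) $\tilde O\big(k^2(\epsilon^{-1}Kn^{w+1}+\epsilon^{-4}mn)\big)$;*

*(b) $(Kn^{\beta_w+o(1)}+mn)\,\Phi$, if $w\ge2$;*

*(c) $(Kn^{w+1/4+o(1)}+mn)\,\Phi$, if $w\ge2$ and all DAGs have pathwidth at most $w$.*

*In particular, (b) is at most $(Kn^{9/4+o(1)}+mn)\Phi$ for $w=2$. For each $w\ge3$, it is at most $Kn^{w+1-\delta_w}\Phi$ for some $\delta_w>0$.*

*Proof:* *Step 1: few placements are cheaper than the selected one.* Consider an iteration whose sampler was built correctly, and condition on everything before its draws. Let $c^*$ be the least value with $P_t[Q_y\le c^*]\ge\eta$. Then $P_t[Q_y<c^*]<\eta$.

Each draw has $Q_y\le c^*$ with probability at least $e^{-2}\eta$. Hence $c>c^*$ with probability at most $(1-e^{-2}\eta)^L\le1/(9TI)$. Take a union bound over the iterations, the samplers and Lemma 2(b). With probability at least $2/3$, the event of Lemma 2(b) holds, all samplers are correct, and
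$$P_t[Q_{y_t}<c_t]\le\eta\qquad\text{for every }t.\tag{6}$$
Assume this from now on.

*Step 2: every placement accumulates a large penalty.* Let $Z_t=\sum_\pi W_t(\pi)$. By (5) and (6), $g_t\ge1$ outside a set of $P_t$-measure at most $\eta$. Since $g_t\ge0$,
$$\frac{Z_{t+1}}{Z_t}=\mathbb E_{P_t}[e^{-g_t}]\le(1-\eta)e^{-1}+\eta\le e^{-1+2\eta}.$$
Now $Z_1\le Kn^k\le e^{\eta T}$ and $W_{T+1}(\pi)\le Z_{T+1}$. Therefore
$$\sum_{t=1}^Tg_t(\pi)\ge(1-3\eta)T\qquad\text{for every }\pi\in\Pi.\tag{7}$$

*Step 3: the penalty of the optimum bounds the flow found.* Let $z_t$ be the value of the flow in round $t$. Since $\mathrm{cost}_y(M)\le c$ in every iteration, Lemma 1 gives $z_t\ge(1-2\eta)\mu^\top y_t/c_t$.

By Lemma 2(b), every mapping $M$ used by $\theta^*$ has $\pi_M\in\Pi$ and $Q_y(\pi_M)\le(1+\eta)\mathrm{cost}_y(M)$. Combining this with (5) and (1),
$$\sum_M\theta_M^*\,g_t(\pi_M)\le(1+\eta)\frac{\mu^\top y_t}{c_t}\le\frac{1+\eta}{1-2\eta}\,z_t.$$
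Average over $t$ and apply (7). This gives
$$\max_tz_t\ge\frac{(1-3\eta)(1-2\eta)}{1+\eta}\,\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}.$$
The flow of every round is feasible by Lemma 1.

*Complexity analysis.* A round draws at most $IL=\tilde O(m/\eta^3)$ placements. Drawing and evaluating one takes $\tilde O(kn)$ time. There are $O(Ikn)$ price changes, so maintenance under Lemma 2(c) also fits within $\tilde O(kmn/\eta^3)$. We recover $y_t$ from a log of these changes. By Lemma 2(d), updating the factors takes $\tilde O(mn/\eta+Kkn^2)$ time.

There are $T=\tilde O(k/\epsilon)$ rounds. Adding one construction from Lemma 4 per round proves (a)–(c), using $\omega\le9/4$. For $w\ge3$ we have $mn\le n^3\le n^{\beta_w}$, so Lemma 3(a) gives the last claim. ∎

Feasibility of an output can be checked directly. Keeping the best of $O(\log(1/\zeta))$ independent runs therefore raises the success probability to $1-\zeta$.

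**Remark 1.** *Theorem 2 and Theorem 3(a) use no algebraic algorithms. Theorem 3(a) also lowers the dependence on $\epsilon$ in the $n^{w+1}$ term from quadratic to linear. Parts (b) and (c) are asymptotic results, and we make no claim about their practical speed.*

## V. Conclusion

A near-optimal service DAG flow needs only $\tilde O(k/\epsilon)$ passes of dynamic programming, and these passes can use fast Boolean products. This lowers the dependence on the network from $mn^{2w+3}$ to $n^{w+1-\delta_w}$ for every fixed treewidth $w\ge3$, with randomization. For pathwidth $w\ge3$, our exponent is within $1/4$ of the best possible, assuming the primal pathwidth SETH for randomized algorithms. The exact exponent remains open. It is also open whether networks with equal capacities in both directions allow a smaller one.

## Appendix A
## Proof of Theorem 1

*Proof:* Consider a constraint satisfaction instance on a bipartite graph $H$ with sides $\mathcal A$ and $\mathcal B$ and minimum degree at least two. Each vertex $v$ has its own domain $X_v$. Each edge $ab$, with $a\in\mathcal A$ and $b\in\mathcal B$, has a relation $R_{ab}\subseteq X_a\times X_b$.

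*Construction.* The service DAG is $H$, directed from $\mathcal A$ to $\mathcal B$. Function $a\in\mathcal A$ receives input from an anchor $\sigma_a$, and function $b\in\mathcal B$ delivers output to an anchor $\tau_b$. The network consists of the anchors and the disjoint domains. It has links from $\sigma_a$ to every node of $X_a$, from $x$ to $x'$ for each $(x,x')\in R_{ab}$, and from every node of $X_b$ to $\tau_b$. Anchors have computation capacity zero. All other capacities and all requirements are one.

A satisfying assignment gives a mapping that uses each resource at most once, so $\mathrm{OPT}\ge1$.

Conversely, consider any mapping. Function $a$ sits on a non-anchor node that is reachable from $\sigma_a$ and reaches at least two sink anchors. A node of $X_b$ reaches only one sink anchor, so $a$ sits in $X_a$. Function $b$ sits on a non-anchor node that is reachable from at least two source anchors and reaches $\tau_b$, so it sits in $X_b$. Every path from $X_a$ to $X_b$ is a single link of $R_{ab}$. The placement is therefore a satisfying assignment, and an unsatisfiable instance has $\mathrm{OPT}=0$.

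(i) To encode $t$-Clique with $t\ge3$, let $\mathcal A=\{1,\dots,t\}$, with the vertex set of the input graph as each domain. Let $\mathcal B$ consist of the pairs $a<a'$, with the ordered pairs of adjacent vertices as each domain. The relations require agreement in the appropriate coordinate. The reduction takes polynomial time and has $k=t+\binom t2$, which proves both claims.

(ii) A width-$p$ path decomposition turns a 3-CNF formula into a program of polynomial length on $p+1$ one-bit slots. When a variable is introduced, a free slot is *overwritten* with an arbitrary bit. Each clause is *tested* at a moment when all its variables are present. The formula is satisfiable exactly when some run passes every test. Insert two vacuous tests at the start and after each overwrite.

Group the slots into $w$ registers of at most $\lceil(p+1)/w\rceil$ bits. An overwrite creates a new version of one register. Side $\mathcal A$ has a vertex for each version, whose domain is the set of possible contents. Side $\mathcal B$ has the following vertices.

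- For each overwrite, a vertex adjacent to the old and new versions. Its domain is the set of pairs of contents that agree outside the overwritten slot.
- For each test, a vertex adjacent to all $w$ current versions. Its domain is the set of at most seven satisfying assignments of the clause, or a single value if the test is vacuous.

All relations require consistency. Satisfying assignments then correspond to successful runs. The minimum degree is at least two, because $w\ge2$ and every version takes part in two vacuous tests.

To decompose $H$, keep the $w$ current versions in the bag. For a test, introduce its vertex and forget it. For an overwrite, introduce its vertex, forget the old version, introduce the new version, and forget the overwrite vertex. No bag has more than $w+1$ elements, so the pathwidth is at most $w$.

Every domain and relation has size $O(2^{p/w})$. Thus $k$ is polynomial in the formula size and $m=O(k2^{p/w})$. The assumed algorithm decides satisfiability in time $2^{(1-\delta/w)p}$ times a polynomial. ∎
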